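\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\co}{conv}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}

\begin{document}

\noindent{\Large\bf The exact smoothness of fractional Brownian\\ convex hulls}
\vspace{15pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $\{X_n\}$ be a centered Gaussian sequence in $\R^d$, $d\ge2$, and put $W_n=\co\{X_1,\dots,X_n\}$. We are interested in the shapes which $W_n$ can take in the limit.

For independent vectors with a common law, Goodman's theorem \cite{G} shows that $W_n/\sqrt{2\ln n}$ tends almost surely to an ellipsoid. The same holds for weakly dependent vectors whose laws coincide or converge \cite{DP1,DP2}. Davydov \cite{D26} has recently shown that in general no regularity survives: every convex compact set symmetric about the origin is the limit for some independent sequence.

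There is a second classical family of limit shapes. It appears when $\{X_n\}$ has stationary increments and grows like a power of $n$, and its members are random. For instance, for the partial sums of a fractional Gaussian noise,
$$
n^{-H}W_n\;\Rightarrow\;W=\co\{B(t),\ 0\le t\le1\},
$$
where $B$ is a $d$-dimensional fractional Brownian motion of index $H$. After Davydov's example one would like to know whether these limits, too, can have corners or edges. The following is known.

-- For $H=1/2$ and $d=2$, the boundary of $W$ is of class $C^1$. This was asserted by L\'evy \cite{Le} and proved in \cite{EB,CHM}. The normal is not Dini continuous \cite{CHM}, its behavior near the lowest point was studied in \cite{BSM}, and the extreme points form a set of dimension zero \cite{Ev}.

-- For $H=1/2$ and arbitrary $d$, the $C^1$ property was proved by Alexander and Eldan \cite{AE}.

-- For arbitrary $H$, the origin is an interior point of $W$ \cite{D12}.

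The Brownian proofs depend on the independence of increments. To our knowledge, smoothness has not been established for any $H\ne1/2$, and the order of the uniform modulus of continuity of the normal has not been determined even for $H=1/2$.

Here we settle both questions. For every $H\in(0,1)$ and $d\ge2$, the boundary of $W$ is almost surely of class $C^1$, and the modulus of continuity of its normal has the exact order
$$
\frac{\ln\ln(1/r)}{\ln(1/r)},\qquad r\to0,
$$
which depends neither on $H$ nor on $d$. The result holds for every centered Gaussian field, on a compact connected subset of $\R^N$ with more than one point, whose increments have a covariance form comparable to that of $B$. No stationarity or self-similarity is required. We deduce that there is no analog of Davydov's example for sequences with stationary increments and symmetric cross-covariances, if the normalization is regularly varying of index $H\in(0,1)$ and the limit is full-dimensional. We also show that smoothness fails when the coordinates have different indices.

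Two ideas are borrowed from the theory of persistence probabilities: relating these probabilities to the position of the maximum \cite{M}, and moving a barrier by a Cameron--Martin shift \cite{M,AD}. Our main device is to split off from the field independent Gaussian multiples of functions with disjoint supports. Given the remainder, the event that a point is extreme becomes a product of half-spaces. Standard facts on Gaussian measures and convex sets can be found in \cite{Li} and \cite{S}.

\section{The main result}

Fix $H\in(0,1)$, $d\ge2$, and a compact connected set $T\subset\R^N$ with more than one point. Let $B=(B^1,\dots,B^d)$ be the standard fractional Brownian motion on $\R^N$. Its coordinates are independent, continuous, centered Gaussian fields with $B^i(0)=0$ and $\E(B^i(s)-B^i(t))^2=|s-t|^{2H}$.

By an \emph{increment functional} we mean a finite sum $L(f)=\sum_k\langle x_k,f(t_k)\rangle$ with $t_k\in T$, $x_k\in\R^d$ and $\sum_kx_k=0$. We consider fields $X:T\to\R^d$ such that, for some $0<a_1\le a_2<\infty$ and all increment functionals,
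\begin{equation}\label{hyp}
a_1\,\E L(B)^2\le \E L(X)^2\le a_2\,\E L(B)^2 .
\end{equation}
For example, one can take $X=AB$ with an invertible matrix $A$.

Put $W=\co X(T)$. Let $\omega(r)$ be the supremum of $|u-v|$ over all outer unit normals $u,v$ of $W$ at points $x,y\in\partial W$ with $|x-y|\le r$. We call $W$ \emph{smooth} if each point of $\partial W$ has only one outer unit normal. Equivalently, $W$ has nonempty interior and a boundary of class $C^1$.

\begin{teo}\label{main}
Let $X$ be a continuous centered Gaussian field satisfying \eqref{hyp}. There are nonrandom constants $c,C>0$ such that, with probability 1:

{\rm(i)} $W$ is smooth;

{\rm(ii)} for all sufficiently small $r$,
$$
c\,\frac{\ln\ln(1/r)}{\ln(1/r)}\;\le\;\omega(r)\;\le\;C\,\frac{\ln\ln(1/r)}{\ln(1/r)};
$$

{\rm(iii)} for all sufficiently small $r$, the set $\{t:X(t)\in\partial W\}$ can be covered by $(\ln(1/r))^C$ balls of radius $r$. Apart from a set of Hausdorff dimension at most $d-2$, the boundary of $W$ consists of countably many flat $(d-1)$-dimensional faces.
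\end{teo}

{\bf Proof.} After translating and dilating $T$ and multiplying $X$ by a constant, we may suppose that $\operatorname{diam}T=1$, $\operatorname{dist}(0,T)>2$ and $a_1=1$. Below, $n$ is a large integer, and $c,C$ are positive nonrandom constants which do not depend on $n$ and may change from line to line. The standard normal distribution function is denoted by $\Phi$.

Let $M_W$ be the support function of $W$. For a unit vector $u$ put $\Delta(t,u)=M_W(u)-\langle u,X(t)\rangle$, and define
$$
\Omega(r)=\sup\{|u-v|:\ \Delta(t,u)\le r\text{ and }\Delta(t,v)\le r\text{ for some }t\in T\}.
$$
We shall estimate $\Omega$, which is enough because
\begin{equation}\label{oo}
\omega(r)\le\Omega(r)\le\omega(2\sqrt r)+3r^{1/4},\qquad 0<r<1.
\end{equation}
Indeed, let $u,v$ be normals at $x,y$ with $|x-y|\le r$. The point $x$ is a convex combination of points $X(t)$ with $\Delta(t,u)=0$. One of them satisfies $\langle v,X(t)\rangle\ge\langle v,x\rangle\ge M_W(v)-r$, which gives the first inequality.

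For the second, let $\Delta(t,u)\le r$, let $y$ be the point of $W$ nearest to $X(t)+\sqrt r\,u$, and put $w=X(t)+\sqrt r\,u-y$. Then $|y-X(t)|\le\sqrt r$, $|w|\le\sqrt r$ and $\langle w,u\rangle\ge\sqrt r-r>0$. So $w/|w|$ is a normal at $y$, at distance at most $\sqrt2\,r^{1/4}$ from $u$. It remains to do the same for $v$.

\medskip
{\bf 1. Oscillations.} For a continuous function $f$ on $T$ put
$$
Q_j(f,t)=e^{jH}\max_{s\in T,\ |s-t|\le e^{-j}}|f(s)-f(t)|,\qquad
[f]_n=\sup_{t\in T}\Big(\sum_{j=0}^nQ_j(f,t)^2\Big)^{1/2}.
$$
Note that $[\,\cdot\,]_n$ is a seminorm.

\begin{lem}\label{osc}
There is a constant $K$ with the following property. If $Z$ is a continuous centered Gaussian field and $\E L(Z)^2\le a_2\E L(B)^2$ for all increment functionals, then
$$
\PP\{[Z]_n>K\sqrt n\}\le e^{-(2N+1)n},\qquad n\ge1.
$$
\end{lem}

\emph{Proof.} Fix $t$ and put $\eta=(\sum_{j\le n}Q_j(Z,t)^2)^{1/2}$. Dudley's entropy bound gives $\E Q_j(Z,t)^2\le C$, so $\E\eta\le C\sqrt n$. Further, $\eta$ is the supremum of the Gaussian variables
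$$
\sum_{j\le n} e^{jH}\langle x_j,Z(s_j)-Z(t)\rangle,\qquad \sum_j|x_j|^2\le1,\quad s_j\in T,\quad |s_j-t|\le e^{-j}.
$$
For $j\le k$, the formula for the covariance of $B^1$ gives
$$
e^{(j+k)H}\big|\E(B^1(s_j)-B^1(t))(B^1(s_k)-B^1(t))\big|\le Ce^{-(k-j)\min(H,1-H)}.
$$
Hence these variables have uniformly bounded variances. By Gaussian concentration, $\PP\{\eta>C\sqrt n+\lambda\}\le e^{-c\lambda^2}$.

If $t,t'\in T$ and $|t-t'|\le e^{-n}$, then $Q_0(Z,t)\le2Q_0(Z,t')$, and $Q_j(Z,t)\le2e\,Q_{j-1}(Z,t')$ for $1\le j\le n$. A union bound over an $e^{-n}$-net of $T$, which has at most $Ce^{Nn}$ points, proves the lemma. \halmos

By the left inequality in \eqref{hyp}, the increments of $X$ have the same law as those of $B+Z$, where $Z$ is independent of $B$ and satisfies the assumptions of Lemma \ref{osc}. The theorem is not affected by translations of $W$. Conditioning on $Z$, we may therefore suppose from now on that
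$$
X=B+z,
$$
where $z$ is a nonrandom continuous function with $[z]_n\le K\sqrt n$ for all large $n$. Applying the lemma to $B$, we see that almost surely, for all large $n$ and all $s,t\in T$,
\begin{equation}\label{mod}
[X]_n\le2K\sqrt n,\qquad |X(s)-X(t)|\le6K\sqrt n\,\max(|s-t|,e^{-n})^H .
\end{equation}

{\bf 2. Shifts.} We use the spectral formula
$$
\E\Big(\sum_kx_kB^1(t_k)\Big)^2=c_0\int_{\R^N}\Big|\sum_kx_k(e^{i\langle\lambda,t_k\rangle}-1)\Big|^2\frac{d\lambda}{|\lambda|^{N+2H}}.
$$
For a smooth compactly supported function $f(t)=\int e^{i\langle\lambda,t\rangle}\hat f(\lambda)\,d\lambda$, with values in $\R$ or $\R^d$, put
$$
\|f\|^2=c_0^{-1}\int|\hat f(\lambda)|^2|\lambda|^{N+2H}d\lambda ,
$$
and let $(f,g)$ be the corresponding scalar product. If $f(0)=0$, the Cauchy--Schwarz inequality shows that $f$ belongs to the Cameron--Martin space of $B^1$ (or of $B$), with norm at most $\|f\|$. All the shifts used below are supported within distance 2 of $T$, so they vanish at $0$.

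Let $\chi\in C_c^\infty(\R^N)$ and $\chi_j(s)=e^{-jH}\chi(e^j(s-s_j))$, with arbitrary centers $s_j$. For $j\le k$,
$$
|(\chi_j,\chi_k)|\le Ce^{-(j+k)(N+H)}\int|\hat\chi(e^{-j}\lambda)|\,|\lambda|^{N+2H}d\lambda\le Ce^{-(k-j)(N+H)}.
$$
Consequently, for scalar or vector coefficients $x_j$,
\begin{equation}\label{bessel}
\Big\|\sum_jx_j\chi_j\Big\|^2\le C\sum_j|x_j|^2,
\end{equation}
where $C$ does not depend on the centers.

The Fourier transform of $|\lambda|^{N+2H}$ is rotation invariant and homogeneous, so outside the origin it is a multiple of $|t|^{-2N-2H}$. Thus, if the supports of $f$ and $g$ are at distance at least $\delta>0$,
\begin{equation}\label{far}
|(f,g)|\le C\delta^{-2N-2H}\|f\|_{L^1}\|g\|_{L^1}.
\end{equation}

In the next lemma the functions $g_k$, $g_t$ are smooth, compactly supported and zero at the origin. The lemma also applies to a single coordinate of $B$ and $X$.

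\begin{lem}\label{shift}
{\rm(a)} Suppose that $\|\sum_kx_kg_k\|^2\le\sum_kx_k^2$ for all real $x_1,\dots,x_m$. Then $B$ has on $T$ the same law as $\sum_k\xi_kg_k+R$, where the $\xi_k$ are independent standard Gaussian variables and $R$ is a continuous centered Gaussian field independent of them.

{\rm(b)} Let $S$ be a finite set and $\Lambda\ge\max(1,\ln\#S)$. For $t\in S$ let $A_t$ be a Borel set of continuous functions on $T$, and let $\|g_t\|\le\sigma$. Put
$$
p=\sum_{t\in S}\PP\{X\in A_t\},\qquad p'=\sum_{t\in S}\PP\{X+g_t\in A_t\}.
$$
Then $p'\le\exp(q\sigma^2/2+\Lambda/q)\,p^{1-1/q}$ for every $q>1$. If $p=1$, then $p'\ge1-3\sigma\sqrt\Lambda$.
\end{lem}

\emph{Proof.} (a) By duality, $\sum_kL(g_k)^2\le\E L(B)^2$ for every finite linear combination $L$ of point evaluations. So the covariance of $B$ minus $\sum_kg_k\otimes g_k$ is again a covariance. The corresponding field $R$ has a continuous version by Kolmogorov's criterion.

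(b) The Cameron--Martin formula and H\"older's inequality give
$$
\PP\{X+g_t\in A_t\}\le e^{q\sigma^2/2}\,\PP\{X\in A_t\}^{1-1/q}.
$$
Summing and using H\"older's inequality once more, we get the first assertion. It remains true with $p$ and $p'$ interchanged. If $p=1$ and $q=\sqrt\Lambda/\sigma\ge2$, this gives $1-p'\le\ln(1/p')\le3\sigma\sqrt\Lambda$. If $\sqrt\Lambda/\sigma<2$, then $3\sigma\sqrt\Lambda>1$ and there is nothing to prove. \halmos

We fix a smooth function $\psi\ge0$ on $\R^N$ which equals 1 for $1/4\le|s|\le3/2$ and vanishes for $|s|\le1/10$ and for $|s|\ge2$. We write
$$
\psi_{j,t}(s)=e^{-jH}\psi(e^j(s-t)).
$$

{\bf 3. Almost extreme points are few.} Let $\delta_n=e^{-n}n^{-2/H}$ and let $T_n$ be a maximal $\delta_n$-separated subset of $T$. For large $n$ we have $\#T_n\le e^{2Nn}$. Let $U_n$ be an $n^{-2}$-net of the unit sphere of $\R^d$ with $\#U_n\le Cn^{2d-2}$. Introduce the events
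$$
A(t,u)=\big\{\langle u,X(s)-X(t)\rangle<n^{-1}|s-t|^H\ \text{ for all }s\in T,\ |s-t|\ge e^{-n}\big\}.
$$
Almost surely, for all large $n$,
\begin{equation}\label{net}
\Delta(t,u)\le e^{-2n},\quad |t-t'|\le\delta_n,\quad |u-u'|\le n^{-2}\quad\Longrightarrow\quad A(t',u')\text{ occurs}.
\end{equation}
Indeed, by \eqref{mod} with $2n$ in place of $n$, for $|s-t'|\ge e^{-n}$ we have
\begin{align*}
\langle u',X(s)-X(t')\rangle&\le n^{-2}|X(s)-X(t')|+e^{-2n}+|X(t)-X(t')|\\
&\le Cn^{-3/2}|s-t'|^H .
\end{align*}

Let us show that for every unit vector $u$
\begin{equation}\label{count}
\sum_{t\in T_n}\PP(A(t,u))\le Cn^{2N/H}.
\end{equation}
Let $A_t$ be the set of functions $f$ such that $\langle u,f(s)-f(t)\rangle<0$ whenever $s\in T$, $|s-t|\ge e^{-n}$. A function can lie in both $A_t$ and $A_{t'}$ only if $|t-t'|<e^{-n}$. Hence
$$
\sum_{t\in T_n}\PP\{X\in A_t\}\le C(e^{-n}/\delta_n)^N=Cn^{2N/H}.
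$$
The function $f_t=\sum_{j=0}^n\psi_{j,t}$ vanishes at $t$, and $f_t(s)\ge|s-t|^H$ for $e^{-n}\le|s-t|\le1$. So $A(t,u)$ implies $X-n^{-1}f_tu\in A_t$. By \eqref{bessel}, $\|n^{-1}f_tu\|\le Cn^{-1/2}$. Lemma \ref{shift}(b) with $q=n$ and $\Lambda=2Nn$ now gives \eqref{count}.

This already proves (iii). By \eqref{count}, Markov's inequality and the Borel--Cantelli lemma, for large $n$ at most $n^{2N/H+2d}$ of the events $A(t,u)$, $(t,u)\in T_n\times U_n$, occur. By \eqref{net}, the balls of radius $e^{-n}$ around the corresponding points $t$ cover $\{t:X(t)\in\partial W\}$.

Since $X$ is H\"older continuous, the extreme points of $W$ form a set of upper box dimension zero. A boundary point which is not in the relative interior of a $(d-1)$-dimensional face is a convex combination of $d-1$ extreme points. Such combinations form a set of dimension at most $d-2$. The $(d-1)$-dimensional faces are countably many, because their relative interiors are disjoint open subsets of $\partial W$.

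\medskip
{\bf 4. The upper bound.} We need an elementary fact about two half-spaces.

\begin{lem}\label{two}
Let $\xi$ be a standard Gaussian vector in $\R^d$, $D>0$ and $0<\e\le1$. Let $u,v$ be unit vectors with $|u-v|\ge\e$, and let $E=\{\langle u,\xi\rangle<\alpha\}$, $F=\{\langle v,\xi\rangle<\beta\}$ with $\alpha,\beta\le D$. Then
$$
\PP(E\cap F)\le e^{-c\e}\sqrt{\PP(E)\PP(F)},
$$
where $c>0$ depends only on $D$.
\end{lem}

\emph{Proof.} We may suppose that $-\infty<\alpha\le\beta$. Put $\rho=1-\e^2/2$, so that $\sqrt{1-\rho^2}\ge\e/2$. By Slepian's inequality,
$$
\PP(E\cap F)\le\PP\{\zeta<\beta,\ \rho\zeta+\sqrt{1-\rho^2}\,\zeta'<\beta\},
$$
where $\zeta,\zeta'$ are independent standard Gaussian variables. The second condition fails if $\beta-\e\le\zeta<\beta$ and $\zeta'\ge2(1+D)$. Since $\Phi$ is log-concave,
$$
1-\frac{\Phi(\beta-\e)}{\Phi(\beta)}\ge1-\frac{\Phi(D-\e)}{\Phi(D)}\ge c\e .
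$$
Hence $\PP(E\cap F)\le(1-c\e)\PP(F)$. Multiply this by $\PP(E\cap F)\le\PP(E)$ and take square roots. \halmos

We claim that for $t\in T$, $0<\e\le1$ and $|u-v|\ge\e$,
\begin{equation}\label{gain}
\PP(A(t,u)\cap A(t,v))\le e^{-c\e n}\big(\PP(A(t,u))+\PP(A(t,v))\big)+e^{-(2N+1)n}.
\end{equation}

Since $T$ is connected and has diameter 1, there are points $s_j\in T$ with $|s_j-t|=e^{-j}$, $1\le j\le n$. Fix a smooth function $\varphi\ge0$ with $\varphi(0)=1$, supported in $\{|s|\le1/4\}$, and put $\varphi_j(s)=e^{-jH}\varphi(e^j(s-s_j))$. These functions have disjoint supports and vanish at $t$. By \eqref{bessel} and Lemma \ref{shift}(a), for a small constant $\kappa>0$ we can write, in law,
$$
X=\kappa\sum_{j=1}^n\xi_j\varphi_j+R+z,
$$
where the $\xi_j$ are independent standard Gaussian vectors in $\R^d$, independent of $R$.

Condition on $R$. Each inequality in the definition of $A(t,u)$ either involves no $\xi_j$, or is an upper bound on a single $\langle u,\xi_j\rangle$. So, up to null sets, $A(t,u)$ and $A(t,v)$ are either empty or of the form
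$$
\bigcap_{j=1}^n\{\langle u,\xi_j\rangle<\alpha_j\},\qquad\bigcap_{j=1}^n\{\langle v,\xi_j\rangle<\beta_j\}.
$$
The inequalities at $s=s_j$ show that $\alpha_j,\beta_j\le(1+Q_j(R+z,t))/\kappa$.

Lemma \ref{osc} applies to $R$. Hence, outside an event of probability at most $e^{-(2N+1)n}$, we have $[R+z]_n\le2K\sqrt n$. Then $Q_j(R+z,t)\le3K$ for at least $n/2$ of the indices $1\le j\le n$. For these indices we use Lemma \ref{two} with $D=(1+3K)/\kappa$, and for the others the trivial bound $\PP(E\cap F)\le\sqrt{\PP(E)\PP(F)}$. By independence,
$$
\PP(A(t,u)\cap A(t,v)\mid R)\le e^{-c\e n}\sqrt{\PP(A(t,u)\mid R)\,\PP(A(t,v)\mid R)}.
$$
Bounding the geometric mean by the sum and integrating, we obtain \eqref{gain}.

Now take $\e=C_1n^{-1}\ln n$ and sum \eqref{gain} over $t\in T_n$ and over $u,v\in U_n$ with $|u-v|\ge\e$. By \eqref{count}, the sum is at most
$$
Cn^{4d-4}\big(n^{2N/H-cC_1}+e^{-n}\big),
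$$
which is summable in $n$ if $C_1$ is large. By the Borel--Cantelli lemma and \eqref{net}, almost surely $\Omega(e^{-2n})\le C_1n^{-1}\ln n+2n^{-2}$ for all large $n$. As $\Omega$ is monotone,
\begin{equation}\label{upper}
\Omega(r)\le C\,\frac{\ln\ln(1/r)}{\ln(1/r)}\qquad\text{for all small }r.
\end{equation}
With \eqref{oo}, this gives the upper bound in (ii). Letting $r\to0$, we get (i).

\medskip
{\bf 5. The lower bound.} We shall examine the maximizers in many directions, and show that one of them does not move when its direction is turned by an angle of order $n^{-1}\ln n$.

Let $S$ be a maximal $e^{-n}$-separated subset of $T$, so that $\#S\le e^{(N+1)n}$. Put
$$
\ell=\lfloor n^{1/2}\rfloor,\qquad m=\lfloor n^{1/8}\rfloor,\qquad\e=c_1n^{-1}\ln n,\qquad r_n=6K\sqrt n\,e^{-nH},
$$
where $c_1>0$ will be chosen later. Write $Y=X^2$ for the second coordinate of $X$, and $u_\theta=(1,\theta,0,\dots,0)/\sqrt{1+\theta^2}$. We have $|u_\theta-u_{\theta'}|\ge c|\theta-\theta'|$ for $\theta,\theta'\in[0,2]$.

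For $1\le i\le m$ let $\theta_i=i/m$, and let $\tau_i$ be the almost surely unique maximizer of $X^1+\theta_iY$ on $S$. By \eqref{mod}, $\Delta(\tau_i,u_{\theta_i})\le r_n$. If $|\tau_i-\tau_k|<e^{-\ell}$ for some $i\ne k$, then \eqref{mod} gives $\Omega(r_n+r_\ell)\ge c/m$, whereas \eqref{upper} gives $\Omega(r_n+r_\ell)\le C\ell^{-1}\ln\ell$. So almost surely, for all large $n$,
\begin{equation}\label{sep}
|\tau_i-\tau_k|\ge e^{-\ell},\qquad i\ne k.
\end{equation}

We now condition on $Y$, which is independent of $X^1$ because $z$ is nonrandom. We consider only those $Y$ for which $[Y]_n\le2K\sqrt n$ and $[Y]_{2\ell}\le2K\sqrt{2\ell}$. By \eqref{mod}, this is almost surely the case for large $n$. For $t\in S$ define
$$
G_t=\sum_{j=0}^{2\ell-1}Q_j(Y,t)\,\psi_{j,t},\qquad F_t=\sum_{j=2\ell}^{n}Q_j(Y,t)\,\psi_{j,t}.
$$
These functions are nonnegative and vanish at $t$. By \eqref{bessel}, $\|G_t\|\le C\sqrt\ell$ and $\|F_t\|\le C\sqrt n$. Since $\psi_{j,t}(s)=e^{-jH}$ for $e^{-j-1}\le|s-t|\le e^{-j}$,
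\begin{equation}\label{dom}
|Y(s)-Y(t)|\le\max\{G_t(s),F_t(s)\},\qquad s\in S.
\end{equation}
Let $A^i_t$ be the set of real functions $f$ for which $t$ is the unique maximizer of $f+\theta_iY$ on $S$.

\emph{Large scales.} The event $\{X^1+\e G_t\in A_t^i\}$ is contained in $\{\tau_i=t\}$, and $\sum_t\PP\{X^1\in A^i_t\}=1$. The second assertion of Lemma \ref{shift}(b) therefore gives
\begin{equation}\label{large}
\PP\{X^1+\e G_{\tau_i}\notin A^i_{\tau_i}\text{ for some }i\}\le Cm\e\sqrt{\ell n}\le Cn^{-1/8}\ln n .
\end{equation}

\emph{Small scales.} Fix points $t_1,\dots,t_m\in S$ at mutual distances at least $e^{-\ell}$, and put $E=\bigcap_iA^i_{t_i}$. The function $F_{t_i}$ is supported within distance $2e^{-2\ell}$ of $t_i$, and $\|F_{t_i}\|_{L^1}\le C\sqrt n\,e^{-2\ell(N+H)}$. By \eqref{far},
$$
|(F_{t_i},F_{t_k})|\le Cn\,e^{-2\ell(N+H)}\le Cn/m,\qquad i\ne k.
$$
So the Gram matrix of these functions has norm at most $Cn$. By Lemma \ref{shift}(a), for a constant $\kappa_1>0$ which does not depend on $c_1$, we have in law
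$$
X^1=\frac{\kappa_1}{\sqrt n}\sum_{i=1}^m\xi_iF_{t_i}+R+z^1,
$$
with independent standard Gaussian variables $\xi_i$, independent of $R$.

The functions $F_{t_i}$ are nonnegative, have disjoint supports and vanish at all the points $t_k$. Hence, given $R$, the event $\{X^1\in E\}$ is either empty or of the form $\bigcap_i\{\xi_i<\alpha_i\}$ with $\alpha_i\in(-\infty,\infty]$. Adding $\e F_{t_i}$ to $X^1$ amounts to increasing $\xi_i$ by $\lambda=\e\sqrt n/\kappa_1$. Thus, in the nonempty case, the event
$$
J=\{X^1\in E,\ \text{ and }X^1+\e F_{t_i}\notin E\text{ for every }i\}
$$
has conditional probability
$$
\PP(J\mid R)=\prod_{i=1}^m\big(\Phi(\alpha_i)-\Phi(\alpha_i-\lambda)\big).
$$

Put $D_1=2\sqrt{N+2}$ and choose $c_1=\kappa_1/(32D_1)$. The derivative of $\ln\Phi$ is decreasing, and is at most $|x|+1$ at any point $x\le0$. So for $\alpha\ge-D_1\sqrt n$,
$$
\frac{\Phi(\alpha-\lambda)}{\Phi(\alpha)}\ge\exp(-2D_1\lambda\sqrt n)=n^{-1/16}.
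$$
For $\alpha<-D_1\sqrt n$ we have instead $\Phi(\alpha)\le e^{-2(N+2)n}$. At least half of the $\alpha_i$ fall in one of these two cases. Integrating over $R$, we get
$$
\PP(J)\le(1-n^{-1/16})^{m/2}\,\PP\{X^1\in E\}+e^{-(N+2)nm}.
$$
There are at most $e^{(N+1)nm}$ choices of $(t_1,\dots,t_m)$, and the corresponding events $\{X^1\in E\}$ are disjoint. Therefore
\begin{equation}\label{small}
\PP\{\text{\eqref{sep} holds, and }X^1+\e F_{\tau_i}\notin A^i_{\tau_i}\text{ for every }i\}\le e^{-cn^{1/16}}+e^{-nm}.
\end{equation}

\emph{Conclusion.} The bounds \eqref{large} and \eqref{small} are uniform in the $Y$ under consideration, and are summable along $n=2^k$. Together with \eqref{sep}, they show that almost surely, for every large $n=2^k$, there is an index $i$ such that both $X^1+\e G_{\tau_i}$ and $X^1+\e F_{\tau_i}$ belong to $A^i_{\tau_i}$. By \eqref{dom}, for all $s\in S$,
$$
(X^1+\theta_iY)(\tau_i)-(X^1+\theta_iY)(s)\ge\e\,|Y(s)-Y(\tau_i)|.
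$$
So $\tau_i$ also maximizes $X^1+(\theta_i+\e)Y$ on $S$. By \eqref{mod}, both $\Delta(\tau_i,u_{\theta_i})$ and $\Delta(\tau_i,u_{\theta_i+\e})$ are at most $r_n$. Hence $\Omega(r_n)\ge c\e$, and \eqref{oo} gives
$$
\omega(2\sqrt{r_n})\ge c\,n^{-1}\ln n .
$$
For small $r$, take the least $n=2^k$ with $2\sqrt{r_n}\le r$. Then $n$ is of order $\ln(1/r)$, and the lower bound in (ii) follows from the monotonicity of $\omega$. \halmos

{\bf Remark 1.} Apply the theorem to $B$ on each closed ball with rational center and radius. It follows that, almost surely, there is no point at which $\langle u,B\rangle$ and $\langle v,B\rangle$ both have a local maximum for two distinct unit vectors $u,v$. For Brownian motion this is the absence of cone points proved in \cite{AE}.

\medskip
{\bf Remark 2.} Condition \eqref{hyp} holds for every stationary field whose spectral density matrix lies between two positive multiples of $(1+|\lambda|)^{-N-2H}I$. This includes independent Mat\'ern fields of a common order $H\in(0,1)$. Only the low frequencies need comment. A measure $\mu$ on $T$ of total mass zero satisfies $|\hat\mu(\lambda)|\le C|\lambda|\,\|\mu\|_*$ for $|\lambda|\le1$, where $\|\cdot\|_*$ is the Sobolev norm of order $-H-N/2$. To see this, test $\mu$ against $e^{-i\langle\lambda,\cdot\rangle}-1$ multiplied by a cutoff function. Finally, $|\lambda|^{2-N-2H}$ is integrable near $0$.

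\section{Limit shapes and a counter-example}

We return to the question raised in the Introduction.

\begin{cor}
Let $\{X_k\}_{k\ge0}$ be a centered Gaussian sequence in $\R^d$, $d\ge2$, with $X_0=0$ and stationary increments. Suppose that all the matrices $\E X_jX_k^\top$ are symmetric, as is the case for independent coordinates. Let $b(n)>0$ be regularly varying of index $H\in(0,1)$, and suppose that
$$
\frac1{b(n)}W_n\Rightarrow V
$$
in the Hausdorff metric, where $V$ has nonempty interior with positive probability. Then $V$ is almost surely smooth, and its normal has the modulus of continuity given in Theorem \ref{main}{\rm(ii)}.
\end{cor}

{\bf Proof.} The Gaussian vectors $X_n/b(n)$ are tight, so $\E|X_n|^2\le Cb(n)^2$. Let $Y_n$ be the polygonal process on $[0,1]$ with $Y_n(k/n)=X_k/b(n)$. Regular variation gives $b(k)/b(n)\le C(k/n)^{H/2}$ for $1\le k\le n$. Hence $\E|Y_n(t)-Y_n(s)|^2\le C|t-s|^H$, and $\{Y_n\}$ is tight in the uniform norm.

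Let $Y$ be a limit in law along a subsequence. It is a continuous centered Gaussian process with stationary increments and symmetric cross-covariances. For $0<t\le1$, the set $\co Y([0,t])$ has the law of $t^HV$.

If $M$ is the supremum of a bounded centered Gaussian process with maximal variance $\sigma^2$, then $x^{-2}\ln\PP\{M>x\}\to-1/(2\sigma^2)$ as $x\to\infty$; see \cite{Li}. Applying this to the support function in a direction $u$, we get
$$
\max_{s\le t}\E\langle u,Y(s)\rangle^2=q(u)\,t^{2H}
$$
for some $q(u)\ge0$. The right-hand side is zero or strictly increasing in $t$, so the maximum is attained at $s=t$. Thus $\E Y(t)Y(t)^\top=t^{2H}\Sigma$ for a fixed matrix $\Sigma$. By symmetry and the stationarity of increments,
$$
\E Y(s)Y(t)^\top=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big)\Sigma .
$$
So $Y$ has the law of $\Sigma^{1/2}B$. The assumption on $V$ makes $\Sigma$ invertible, and Theorem \ref{main} applies. \halmos

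Finally, we show that the field has to be equally rough in all its coordinates.

\begin{prop}
Let $T$ be as in Theorem \ref{main}, and let $X^1,\dots,X^d$ be independent real fractional Brownian motions of indices $H_1,\dots,H_d\in(0,1)$. If the indices are all equal, $\co X(T)$ is almost surely smooth. Otherwise it is almost surely not smooth.
\end{prop}

{\bf Proof.} The first assertion is contained in Theorem \ref{main}. Suppose that $H=H_1<H_2$, and normalize $T$ as before. A continuous Gaussian process on a compact metric space whose increments all have positive variance has almost surely a unique maximizer (\cite{KP}, Lemma 2.6). Let $\tau$ be that of $X^1$.

For large $j$, partition $T$ into at most $e^{(N+1)j}$ Borel sets $I$, each lying within distance $e^{-j}/10$ of a point $t_I\in T$. Let $A_I$ be the set of continuous functions which have a unique maximizer, located in $I$. The function $g_I=j^{-2}\psi_{j,t_I}$ is nonnegative and vanishes on $I$. Hence $\{X^1+g_I\in A_I\}\subset\{\tau\in I\}$.

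Since $\|g_I\|\le Cj^{-2}$, Lemma \ref{shift}(b) shows that one of these disjoint events occurs with probability at least $1-Cj^{-3/2}$. By the Borel--Cantelli lemma, almost surely for all large $j$,
$$
X^1(\tau)-X^1(s)\ge j^{-2}e^{-jH}\qquad\text{whenever }s\in T,\ e^{-j-1}\le|s-\tau|\le e^{-j}.
$$
The coordinate $X^2$ is H\"older continuous of some order greater than $H$. Away from $\tau$, the difference $X^1(\tau)-X^1(s)$ is bounded below by a positive number. So there is a random $\eta>0$ such that
$$
X^1(\tau)-X^1(s)\ge\eta\,|X^2(s)-X^2(\tau)|,\qquad s\in T.
$$
Both vectors $(1,\pm\eta,0,\dots,0)$ are then outer normals at $X(\tau)$. \halmos

\noindent{\bf Abstract}

\medskip
We prove that the convex hull of a $d$-dimensional fractional Brownian motion on a bounded interval almost surely has a boundary of class $C^1$, for every $d\ge2$ and every index $H\in(0,1)$. The modulus of continuity of the normal has the exact order $\ln\ln(1/r)/\ln(1/r)$. The same holds for centered Gaussian fields, on compact connected subsets of $\R^N$ with more than one point, whose increments have a covariance form comparable to the fractional Brownian one. Smoothness fails for independent coordinates with different indices.

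As a consequence, for centered Gaussian sequences with stationary increments and symmetric cross-covariances, normalized by a regularly varying function of index in $(0,1)$, every full-dimensional limit in law of the convex hulls is smooth. This contrasts with Davydov's example for independent sequences.

\end{document}
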